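# A Short Convergence Proof for an Interior Proximal Method for Monotone Lipschitz Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of P. N. Anh's convergence theorem for an interior proximal method on polyhedra. The theorem concerns solvable generalized variational inequalities with a monotone Lipschitz mapping and a lower semicontinuous convex term. We estimate the logarithmic terms of the two proximal steps together, and the intermediate point cancels from their bound. The resulting inequality shows both that the distance to each solution is nonincreasing and that cluster points are solutions. The proof is self-contained, and it needs a weaker condition on the parameters than the original one.

**Key words:** Generalized variational inequality, interior-quadratic function, extragradient method, monotonicity.

**AMS Mathematics Subject Classification:** 65K10, 90C25

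## 1 Introduction

Let $A$ be a $p\times n$ matrix of rank $n$, let $b\in\mathbb R^p$, and put
$$C:=\{x\in\mathbb R^n:\ Ax\le b\}.$$
Throughout, $\operatorname{int}C=\{x: Ax<b\}$ is nonempty, $F:C\to\mathbb R^n$ is a mapping, and $\varphi:C\to\mathbb R$ is convex and lower semicontinuous. The generalized variational inequality asks for a point $x^*\in C$ with
$$\langle F(x^*),u-x^*\rangle+\varphi(u)-\varphi(x^*)\ge0\quad\forall u\in C.\tag{VIP}$$
For background and applications, see [6].

Interior-quadratic proximal terms keep the iterates inside the feasible set. They go back to Auslender, Teboulle and Ben-Tiba [3, 4], and have been used in two-step methods related to Korpelevich's extragradient method [8] (see [2, 7]). Anh [1] applied such a method to (VIP). Nguyen, Strodiot and Nguyen [10] studied the corresponding method for equilibrium problems.

The main theorem of [1], Theorem 2.7, states that the method converges when $F$ is monotone and Lipschitz and the parameters are small enough. The existence of a solution is assumed implicitly. The proof bounds the logarithmic terms of each step separately, by three-point estimates of the kind used in [3, 4], and then recombines the bounds. A second argument identifies the limit by passing to the limit in the subproblems and using their subgradient optimality conditions.

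In this paper we prove that theorem from one elementary estimate, Lemma 2.3. When the logarithmic terms of the two steps are added *before* they are estimated, the bound $\log\tau\le\tau-1$ makes them telescope. The estimate holds for every test point in $C$, so it also identifies the limit. We need no gap function, no subdifferential calculus and no limit of the proximal term at the boundary. The parameter condition becomes weaker as well: for example, the weight $\mu$ of the logarithmic term may be any number in $(0,1/2)$ if the steps are small enough, whereas [1] needs $\mu<1/5$.

The outline of the argument is classical. Adding two optimality conditions with a free test point is Nemirovski's analysis of mirror prox [9] (see also [5, Proposition 1]), and the final monotone-distance argument is that of [8]. The mirror prox theorem does not apply directly, because our proximal term is not the Bregman distance of a fixed function. The bound $\log\tau\le\tau-1$ is also used in [1]. Our contribution is the joint estimate of Lemma 2.3, which we have not seen elsewhere.

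Section 2 contains two lemmas on the interior-quadratic function. Section 3 proves convergence and deduces Anh's theorem. Section 4 compares the two parameter conditions on an example. The separate line search algorithm of [1, Section 3] is not treated here.

## 2 Preliminaries on the interior-quadratic function

**Definition 2.1** *The mapping $F$ is monotone on $C$ if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in C$. It is $L$-Lipschitz on $C$ if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in C$.*

Fix an invertible $n\times n$ submatrix $\bar A$ of $A$, and write $\alpha:=\|\bar A^{-1}\|$ and $\|v\|_A:=\|Av\|$. Then $\|\cdot\|_A$ is a norm, and
$$\|v\|\le\alpha\|\bar Av\|\le\alpha\|v\|_A\quad\forall v\in\mathbb R^n.\tag{2.1}$$

Let $l_i(x):=b_i-(Ax)_i$ and fix $\mu\in(0,1)$. For $x,y\in\operatorname{int}C$, the interior-quadratic function of [1] is
$$D(y,x):=\frac12\|y-x\|_A^2+\mu\sum_{i=1}^p l_i(x)\Big(l_i(y)\log\frac{l_i(y)}{l_i(x)}-l_i(y)+l_i(x)\Big),$$
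with $D(y,x):=+\infty$ for $y\notin\operatorname{int}C$. Its gradient in the first variable satisfies
$$\langle\nabla_1D(y,x),u-y\rangle=\sum_{i=1}^p\Big(l_i(y)-l_i(x)+\mu\, l_i(x)\log\frac{l_i(y)}{l_i(x)}\Big)\big(l_i(u)-l_i(y)\big).\tag{2.2}$$

The first lemma is standard. It shows that the subproblems are solvable and gives their optimality condition.

**Lemma 2.2** *Let $x\in\operatorname{int}C$, $g\in\mathbb R^n$ and $c>0$. The function $\Phi(y):=c\big(\langle g,y\rangle+\varphi(y)\big)+D(y,x)$ has a unique minimizer $w$ on $C$. It lies in $\operatorname{int}C$, and*
$$c\big(\langle g,w-u\rangle+\varphi(w)-\varphi(u)\big)\le\langle\nabla_1D(w,x),u-w\rangle\quad\forall u\in C.\tag{2.3}$$

**Proof.** Redefine $D(\cdot,x)$ on the boundary of $C$ by $0\log0=0$. Then $\Phi$ is finite, lower semicontinuous and strongly convex on $C$, so it has a unique minimizer $w$. Suppose that $l_j(w)=0$ for some $j$. At $w_\tau:=w+\tau(x-w)$, where $0<\tau<1$, the $j$-th logarithmic term of $\Phi$ equals $\mu\,l_j(x)^2\tau\log\tau$. The rest of $\Phi$ is convex and finite on $C$. Hence, for some constant $K$,
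$$\Phi(w_\tau)-\Phi(w)\le K\tau+\mu\,l_j(x)^2\tau\log\tau .$$
This is negative for small $\tau$, a contradiction. So $w\in\operatorname{int}C$, and the redefinition does not affect the minimizer.

For $u\in C$ and $0<\tau<1$, the minimality of $w$ and the convexity of $\varphi$ give
$$c\tau\big(\langle g,w-u\rangle+\varphi(w)-\varphi(u)\big)\le D(w+\tau(u-w),x)-D(w,x).$$
Divide by $\tau$ and let $\tau\to0$. □

The second lemma is the key estimate.

**Lemma 2.3** *For $x,y,z\in\operatorname{int}C$ and $u\in C$,*
$$\begin{aligned}
&2\langle\nabla_1D(y,x),z-y\rangle+2\langle\nabla_1D(z,x),u-z\rangle\\
&\qquad\le(1+\mu)\big(\|x-u\|_A^2-\|z-u\|_A^2\big)-(1-2\mu)\big(\|x-y\|_A^2+\|y-z\|_A^2\big).
\end{aligned}$$

**Proof.** Fix $i$, and let $r,s,t>0$ and $v\ge0$ be the values of $l_i$ at $x,y,z$ and $u$. Regrouping and using $\log\tau\le\tau-1$, we get
$$\begin{aligned}
(t-s)\log\frac sr+(v-t)\log\frac tr
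&=s\log\frac rs+t\log\frac st+v\log\frac tr\\
&\le(r-s)+(s-t)+\frac{v(t-r)}r=\frac{(t-r)(v-r)}r .
\end{aligned}$$
By (2.2), the index $i$ therefore contributes to the left-hand side of the lemma at most
$$\begin{aligned}
&2(s-r)(t-s)+2(t-r)(v-t)+2\mu(t-r)(v-r)\\
&\qquad=(1+\mu)\big((r-v)^2-(t-v)^2\big)-(r-s)^2-(s-t)^2+\mu(r-t)^2 .
\end{aligned}$$
Use $(r-t)^2\le2(r-s)^2+2(s-t)^2$ and sum over $i$. □

## 3 Convergence of the interior-quadratic proximal method

The following is Algorithm 2.4 of [1], with each objective multiplied by $c_k$ and its constant term dropped.

**Algorithm 3.1**

**Step 0.** *Take $x^0\in\operatorname{int}C$ and positive numbers $c_0,c_1,\dots$, and put $k:=0$.*

**Step 1.** *Compute*
$$y^k:=\operatorname{argmin}\big\{c_k\big(\langle F(x^k),y\rangle+\varphi(y)\big)+D(y,x^k):\ y\in C\big\}.$$
*Stop if $y^k=x^k$.*

**Step 2.** *Compute*
$$x^{k+1}:=\operatorname{argmin}\big\{c_k\big(\langle F(y^k),y\rangle+\varphi(y)\big)+D(y,x^k):\ y\in C\big\}.$$

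**Step 3.** *Increase $k$ by one and go to Step 1.*

By Lemma 2.2, all iterates exist and lie in $\operatorname{int}C$. Put
$$G(y,u):=\langle F(y),y-u\rangle+\varphi(y)-\varphi(u).$$
A point $y\in C$ solves (VIP) exactly when $G(y,u)\le0$ for all $u\in C$.

**Proposition 3.2** *If Algorithm 3.1 stops at iteration $k$, then $x^k$ solves (VIP).*

**Proof.** Since $y^k=x^k$ and $\nabla_1D(x^k,x^k)=0$, inequality (2.3) reads $c_kG(x^k,u)\le0$ for all $u\in C$. □

**Theorem 3.3** *Suppose that (VIP) has a solution, that $F$ is monotone and $L$-Lipschitz on $C$, and that $\varphi$ is convex and lower semicontinuous on $C$. Suppose also that $\inf_kc_k>0$ and, for some $\epsilon>0$,*
$$2\mu+c_kL\alpha^2\le1-\epsilon\quad\forall k\ge0.\tag{3.1}$$
*If Algorithm 3.1 does not stop, then $\{x^k\}$ converges to a solution of (VIP).*

**Proof.** Put $\rho_k:=\|x^k-y^k\|_A^2+\|y^k-x^{k+1}\|_A^2$ and let $u\in C$. Apply (2.3) to Step 1 with test point $x^{k+1}$, and to Step 2 with test point $u$. Adding the two inequalities and using Lemma 2.3, we obtain
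$$\begin{aligned}
&2c_kG(y^k,u)+2c_k\langle F(x^k)-F(y^k),y^k-x^{k+1}\rangle\\
&\qquad\le(1+\mu)\big(\|x^k-u\|_A^2-\|x^{k+1}-u\|_A^2\big)-(1-2\mu)\rho_k .
\end{aligned}$$
By the Lipschitz condition and (2.1), the second term on the left is at least
$$-2c_kL\alpha^2\|x^k-y^k\|_A\|y^k-x^{k+1}\|_A\ge-c_kL\alpha^2\rho_k .$$
Thus (3.1) gives
$$2c_kG(y^k,u)+\epsilon\rho_k\le(1+\mu)\big(\|x^k-u\|_A^2-\|x^{k+1}-u\|_A^2\big)\quad\forall u\in C.\tag{3.2}$$

First take $u=x^*$, an arbitrary solution. By monotonicity,
$$G(y^k,x^*)\ge\langle F(x^*),y^k-x^*\rangle+\varphi(y^k)-\varphi(x^*)\ge0 .$$
So (3.2) shows that $\|x^k-x^*\|_A$ is nonincreasing and that $\rho_k\to0$. Hence there is a subsequence along which $x^k$, $y^k$ and $x^{k+1}$ all tend to the same point $\bar x\in C$.

Now take any $u\in C$. Along this subsequence, the right-hand side of (3.2) tends to $0$. Since $\inf_kc_k>0$ and $G(\cdot,u)$ is lower semicontinuous, we get $G(\bar x,u)\le0$. Thus $\bar x$ is a solution. By the previous paragraph, $\|x^k-\bar x\|_A$ is nonincreasing. It tends to $0$ along a subsequence, so $x^k\to\bar x$. □

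Anh's theorem is a special case.

**Corollary 3.4** ([1, Theorem 2.7]) *Suppose that (VIP) has a solution, that $F$ is monotone and $L$-Lipschitz on $C$, and that $\varphi$ is convex and lower semicontinuous on $C$. Let $\bar L:=L\|\bar A^{-1}\|$. Suppose that $c_k\to c>0$ and, for some $\epsilon>0$,*
$$0<\mu<\min\Big\{\frac{1-\epsilon-c_k\|\bar A^{-1}\|^2}{3},\ \frac{1-\epsilon-c_k\bar L^2}{5}\Big\}\quad\forall k\ge0.\tag{3.3}$$
*If Algorithm 3.1 does not stop, then $\{x^k\}$ converges to a solution of (VIP).*

**Proof.** The $c_k$ are positive and have a positive limit, so $\inf_kc_k>0$. Condition (3.3) says that $3\mu+c_k\alpha^2$ and $5\mu+c_kL^2\alpha^2$ are both less than $1-\epsilon$. Averaging these two inequalities and using $L\le(1+L^2)/2$ gives $4\mu+c_kL\alpha^2<1-\epsilon$, which implies (3.1). □

**Remark 3.5** Two points in our statement are implicit in [1], and neither loses generality.

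(i) The proof in [1] uses a solution $x^*$ from the outset, and the conclusion is false if there is none. An example with no solution is $C=[0,\infty)$, $F\equiv-1$, $\varphi=0$.

(ii) In [1] the starting point is taken in $C$, although the formula for $D(\cdot,x^0)$ is defined only for $x^0\in\operatorname{int}C$. Since $D(y,x^0)=+\infty$ for $y\notin\operatorname{int}C$, any interpretation under which the first iteration can be carried out gives $x^1\in\operatorname{int}C$. Theorem 3.3 then applies from $k=1$.

## 4 A numerical comparison of the parameter conditions

The experiment in [1, Section 4] uses $C=\mathbb R^n_+$, so that $A=-I$ and $\alpha=1$, with $\mu=c_k=0.01$. For these values, (3.3) holds for some $\epsilon>0$ exactly when $L<\sqrt{95}\approx9.75$. Condition (3.1) holds for some $\epsilon>0$ exactly when $L<98$.

In general, (3.1) allows steps of order $1/L$ for large $L$, while (3.3) allows only steps of order $1/L^2$. We do not claim that (3.1) is optimal.
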